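# A Staircase of Sharp Moment Conditions for Biwhitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Biwhitening estimates the rank of the mean of a heteroskedastic data matrix by rescaling its rows and columns and counting the singular values above the Marchenko–Pastur (MP) edge. It was proposed for almost any distribution whose variance is a quadratic function $a+bx+cx^2$ of its mean, but its analysis assumes moments of all orders. We determine how far this assumption can be weakened. Our setting has independent entries, proportional dimensions, variances that are comparable and bounded below, $c>0$, and a nonnegative variance estimator.

The critical tail exponent is $2+2/k$, where the integer $k$ depends only on $c$ and the aspect ratio, through an extremal problem on weighted trees. If the standardized noise has tails that are uniformly $o(t^{-2-2/k})$, then the largest noise eigenvalue converges to the MP edge, and a threshold any fixed distance above the edge asymptotically never overestimates the rank. Power-law tails of index $2<\alpha<2+2/k$ create order $n^{1-k(\alpha-2)/2}$ spurious components, even for a rank-one count matrix with the variance function of the negative binomial.

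As $c$ grows, the critical exponent takes each of the values $4,3,8/3,5/2,\ldots$ and never reaches $2$. For square matrices, the first two steps occur at $c=1/3$ and $c=1/2$. From the first step onward, the estimated scaling factors tolerate tails under which the true scaling factors fail.

## 1 Introduction

A common way to choose the number of principal components is to compare the singular values of the data with the largest value that noise alone could produce. Consider an $m\times n$ matrix

$$Y=X+\mathcal E,\qquad X=\mathbb E[Y],\qquad \operatorname{rank}X=r,$$

with independent entries, where $m\le n$ and $\gamma_n=m/n\to\gamma\in(0,1]$. For light-tailed noise of unit variance, the eigenvalues of $n^{-1}\mathcal E\mathcal E^T$ follow the MP law $F_\gamma$, whose edges are $\beta_\pm=(1\pm\sqrt\gamma)^2$. The largest one converges to $\beta_+$. Unequal variances and heavy tails can each invalidate this threshold. We study how a correction for the former behaves in the presence of the latter.

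### 1.1 Biwhitening under light tails

Landa, Zhang and Kluger [1] consider data with a quadratic variance function (QVF). The variance of $Y_{ij}$ and its unbiased estimator are

$$V_{ij}=a+bX_{ij}+cX_{ij}^2,\qquad \hat V_{ij}=\frac{a+bY_{ij}+cY_{ij}^2}{1+c}. \tag{1}$$

Their procedure, *biwhitening*, finds positive vectors $\hat{\mathbf u},\hat{\mathbf v}$ such that

$$\frac1n\sum_j\hat u_i^2\hat V_{ij}\hat v_j^2=1\quad\text{for all }i,\qquad \frac1m\sum_i\hat u_i^2\hat V_{ij}\hat v_j^2=1\quad\text{for all }j. \tag{2}$$

Write $D(\cdot)$ for a diagonal matrix, $\hat Y=D(\hat{\mathbf u})YD(\hat{\mathbf v})$ and $\hat{\mathcal E}=D(\hat{\mathbf u})\mathcal ED(\hat{\mathbf v})$. The rank estimate $\hat r_\varepsilon$ is the number of eigenvalues of $n^{-1}\hat Y\hat Y^T$ above $(1+\sqrt{\gamma_n})^2+\varepsilon$. The *true* scaling factors $\mathbf u,\mathbf v$ solve (2) with $V$ in place of $\hat V$, and give the noise matrix $\widetilde{\mathcal E}=D(\mathbf u)\mathcal ED(\mathbf v)$.

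Proposition 7 of [1] establishes the MP law and its edge for $\widetilde{\mathcal E}$ when all standardized moments are bounded. The passage to $\hat{\mathcal E}$ is carried out there for Poisson data, by showing that every estimated factor is close to the true one. Such uniform concentration is proved for bounded positive entries in [2] and for subexponential entries in [3]. Other recent procedures equalize the noise without a mean–variance relation [4, 5].

A QVF places no restriction on moments beyond the second. This raises the question of whether the QVF alone justifies biwhitening and, if not, what else is needed.

### 1.2 Heavy-tailed noise and self-normalization

For unnormalized i.i.d. noise, the critical tail exponent is four [6, 7]. Below it, individual large entries determine the top eigenvalues [8]. The boundary case is treated in [9, 10].

Normalizing each row by its own length changes this behavior. The extreme eigenvalues of the resulting sample correlation matrix were studied in [11]. The closest work to ours is that of Li, Lin, Liu, Xie and Zhao [12], who find staircase phase transitions for these eigenvalues under heavy tails. The appearance of a staircase under self-normalization is therefore not new in itself.

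A correlation matrix, however, is normalized on one side by explicit factors, and has no counterpart of the coefficient $c$. In (2), rows and columns are coupled through a nonlinear system, and we will see that $c$ decides which tails are admissible.

### 1.3 Our approach and contributions

Suppose that $m=n$ and that a single entry is enormous. After scaling, it takes up almost the entire sum of its row and its column in (2). Since $\hat V_{ij}\approx cY_{ij}^2/(1+c)$, the corresponding entry of $n^{-1/2}\hat Y$ has magnitude close to $\sqrt{1+1/c}$. This exceeds the noise edge $2$ only if $c<1/3$.

For larger $c$, several large entries must cooperate to create an outlier, and they do so by forming a tree in the bipartite graph of rows and columns. With tail index $\alpha$, the expected number of trees made of $k$ entries of size $\sqrt n$ has order $n^{k+1-k\alpha/2}$. This changes from divergent to vanishing at $\alpha=2+2/k$. We prove that the smallest tree able to create an outlier determines the critical exponent exactly. For square matrices, the result is as follows.

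| Quadratic coefficient | Critical tail exponent |
|---|---|
| $0<c<1/3$ | $4$ |
| $1/3\le c<1/2$ | $3$ |
| $c_{k-1}\le c<c_k$, with $c_k$ defined in Section 2.1 | $2+2/k$ |
| $c\to\infty$ | $2+\exp\{-(\pi/2+o(1))\sqrt c\,\log c\}$ |

We also find the order of the number of outliers for power-law tails, and the limit of the largest one away from the boundary indices. When $\alpha<4$, the estimated scaling factors are not uniformly close to the true ones. Our proof identifies their errors, which are what suppresses the outliers.

Section 2 states the results and the main lemmas. Section 3 gives examples with count data and missing entries, and Section 4 discusses the scope of the results. The proofs are in the appendices.

## 2 Main results

We suppress the dependence on $n$ and abbreviate "with probability tending to one" to w.h.p. The letter $C$ denotes positive constants independent of $n$. The following condition is assumed throughout.

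**Condition 1.** The entries of $Y$ are independent, $m\le n$, and $m/n\to\gamma\in(0,1]$. The variances satisfy (1) with fixed $a,b\in\mathbb R$ and $c>0$. Moreover, $\hat V_{ij}\ge0$ almost surely, and $C^{-1}\le\max V_{ij}\le C\min V_{ij}$.

The last two requirements also appear in Section 4 of [1]. We write

$$s=\sqrt\gamma,\qquad \theta=\frac c{1+c},\qquad Z_{ij}=\frac{\mathcal E_{ij}}{\sqrt{V_{ij}}},\qquad \tau(t)=\sup_{n,i,j}\Pr\{|Z_{ij}|>t\}.$$

The noise has *power-law tails of index* $\alpha$ if there are numbers $\ell_{ij}\in[C^{-1},C]$ such that $t^\alpha\Pr\{|Z_{ij}|>t\}-\ell_{ij}\to0$ as $t\to\infty$, uniformly in $n,i,j$. The entries need not be symmetric or identically distributed.

### 2.1 The critical tail exponent

**Definition 2 (Weighted tree).** Let $T$ be a finite tree whose two vertex classes are designated as rows and columns. A vertex $\nu$ has capacity $d_\nu=1$ if it is a row and $d_\nu=\gamma$ if it is a column. A *weighted tree* $(T,w)$ assigns weights $w_e\ge0$ to the edges so that $w_\nu:=\sum_{e\ni\nu}w_e\le d_\nu$ for every $\nu$.

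To a weighted tree we associate the row-by-column matrix

$$M_{ij}=\sqrt{\frac{s\,w_{ij}}{(s+w_i)(s+w_j)}}, \tag{3}$$

with zeros at non-edges. Let $\theta_k$ be the maximum of the squared operator norm $\|M\|^2$ over weighted trees with at most $k$ edges. Set $\theta_0=0$ and $c_k=\theta_k/(1-\theta_k)$. These numbers depend only on $\gamma$.

**Proposition 3 (The steps).** *We have $0=c_0<c_1<c_2<\cdots<\infty$ and $c_k\to\infty$. The first two steps are*

$$c_1=\frac{\sqrt\gamma}{1+\sqrt\gamma+\gamma},\qquad c_2=\frac{2\sqrt\gamma}{1+\sqrt\gamma+2\gamma}.$$

*Let $k(c)$ be the integer $k$ with $c_{k-1}\le c<c_k$. For fixed $\gamma$, as $c\to\infty$,*

$$\log k(c)=(1+o(1))\,\frac{\pi\gamma^{1/4}}{1+\sqrt\gamma}\,\sqrt c\,\log c.$$

The proof is in Appendix A. We can now state the main result.

**Theorem 4 (Sharp tail condition).** *Assume Condition 1 and let $k=k(c)$.*

*(a) Suppose that $\tau(t)=o(t^{-2-2/k})$. Then (2) has a positive solution w.h.p. The empirical spectral distribution of $n^{-1}\hat{\mathcal E}\hat{\mathcal E}^T$ converges to $F_\gamma$, and its largest eigenvalue converges to $\beta_+$, both in probability. For every $\varepsilon>0$, $\Pr\{\hat r_\varepsilon>r\}\to0$.*

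*(b) Suppose that the noise has power-law tails of index $2<\alpha\le2+2/k$. Then (2) still has a positive solution w.h.p. There is $\varepsilon_0=\varepsilon_0(c,\gamma)>0$ such that the following hold for every $0<\varepsilon<\varepsilon_0$.*

- *If $\alpha<2+2/k$ and $r=o(n^{1-k(\alpha-2)/2})$, then $\hat r_\varepsilon/n^{1-k(\alpha-2)/2}$ is bounded away from zero and infinity in probability.*
- *If $\alpha=2+2/k$ and $r$ is bounded, then $\liminf_n\Pr\{\hat r_\varepsilon>r\}>0$.*

Part (a) applies whenever the variables $|Z_{ij}|^{2+2/k}$ are uniformly integrable, and it places no restriction on $r$. Part (b) shows that the little $o$ in (a) cannot be replaced by a big $O$. Section 3 constructs count matrices satisfying its hypotheses for every $c$ and $\alpha$.

The true scaling factors gain nothing from a large $c$.

**Proposition 5 (True scaling factors).** *Assume Condition 1 and power-law tails of index $2<\alpha<4$. For every $\lambda>0$ there is $C$ such that, w.h.p., $n^{-1/2}\widetilde{\mathcal E}$ has at least $n^{2-\alpha/2}/C$ singular values above $\lambda$.*

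Note that $c_1\le1/3$ for every $\gamma$. Hence, for $c\ge1/3$ and power-law tails with $3<\alpha<4$, the true factors leave polynomially many outliers, while the estimated factors leave none.

### 2.2 The largest noise singular value

For $\lambda\ge1+s$, define

$$h_{\rm col}(\lambda)=\frac{\lambda^2-1+\gamma-\sqrt{(\lambda^2-\beta_+)(\lambda^2-\beta_-)}}{2\lambda},\qquad h_{\rm row}(\lambda)=h_{\rm col}(\lambda)+\frac{1-\gamma}{\lambda}.$$

We write $h_\nu$ for the function matching the type of $\nu$. Both functions are continuous, positive and decreasing, and they satisfy

$$h_{\rm row}=\frac1{\lambda-h_{\rm col}},\qquad h_{\rm col}=\frac\gamma{\lambda-h_{\rm row}},\qquad h_{\rm row}(1+s)=1,\qquad h_{\rm col}(1+s)=s. \tag{4}$$

For a weighted tree, let $R_{T,w}(\lambda)$ be the symmetric matrix on its vertices with

$$R_{\nu\nu}=(1-w_\nu/d_\nu)\,h_\nu(\lambda),\qquad R_{ij}=R_{ji}=\sqrt{w_{ij}/\theta}\quad\text{on edges},$$

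and zeros elsewhere. Let $\Phi_k(\lambda)$ be the maximum of its top eigenvalue over weighted trees with at most $k$ edges. This function is continuous and nonincreasing in $\lambda$. Set

$$\rho_k=\min\{\lambda\ge1+s:\ \Phi_k(\lambda)\le\lambda\}.$$

At $\lambda=1+s$, the diagonal entries of $\lambda I-R$ are $s+w_i$ on rows and $(s+w_j)/s$ on columns. Thus $\lambda I-R$ is positive semidefinite exactly when $\|M\|^2\le\theta$. It follows that

$$\rho_k=1+s\quad\Longleftrightarrow\quad c\ge c_k. \tag{5}$$

**Theorem 6 (Location of the largest outlier).** *Assume Condition 1.*

*(a) If the noise has power-law tails with $2+2/(k+1)<\alpha<2+2/k$ for some $k\ge1$, then $n^{-1/2}\|\hat{\mathcal E}\|\to\rho_k$ in probability.*

*(b) If $\tau(t)=O(t^{-\alpha})$ for some $\alpha>2$, then w.h.p.*

$$\|\hat{\mathcal E}\|<\sqrt{1+1/c}\,(\sqrt m+\sqrt n).$$

*No smaller factor is valid for all $\alpha>2$, since $\rho_k\to\sqrt{1+1/c}\,(1+s)$ as $k\to\infty$.*

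### 2.3 Clusters of large entries

The results above follow from three lemmas. In all three we assume Condition 1 and $\tau(t)=O(t^{-\alpha})$ for some $\alpha>2$.

Fix $\delta\in(0,1/20)$ with $\alpha(1/2-\delta)\ge1+\delta$, and let $K=\lceil1/\delta\rceil$. Call an entry *heavy* if $|Z_{ij}|>n^{1/2-\delta}$, and *light* otherwise. The heavy entries are the edges of a bipartite graph on the $m+n$ rows and columns. We call its nontrivial components *clusters*, and let $B$ be the set of their vertices. A heavy entry receives the weight

$$w_{ij}=\min\{1,\gamma/\gamma_n\}\cdot n^{-1}\hat u_i^2\hat V_{ij}\hat v_j^2.$$

These weights respect the capacities by (2). For $\nu\notin B$ we have $w_\nu=0$.

**Lemma 7 (Estimated scaling factors).** *W.h.p., every cluster is a tree with at most $K$ edges, $|B|\le n^{1-\delta/2}$, and (2) has a positive solution. The solution is unique up to replacing $(\hat{\mathbf u},\hat{\mathbf v})$ by $(t\hat{\mathbf u},\hat{\mathbf v}/t)$. It can be chosen so that, uniformly in $i,j$,*

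$$\hat u_i^2/u_i^2=1-w_i+o(1),\qquad \hat v_j^2/v_j^2=1-w_j/\gamma+o(1). \tag{6}$$

Let $N(\lambda)$ be the number of singular values of $n^{-1/2}\hat{\mathcal E}$ above $\lambda$.

**Lemma 8 (Reduction to clusters).** *The empirical spectral distribution of $n^{-1}\hat{\mathcal E}\hat{\mathcal E}^T$ converges to $F_\gamma$ in probability. Fix $\lambda>1+s$ and $\zeta>0$. Let $\mathcal N(t)$ be the total number of eigenvalues above $t$ of the matrices $R_{T,w}(\lambda)$, over all clusters. Then w.h.p.*

$$\mathcal N(\lambda+\zeta)\le N(\lambda)\le\mathcal N(\lambda-\zeta).$$

**Lemma 9 (Counting outliers).** *Fix $k\ge1$ and let $\mu_n=n^{1-k(\alpha-2)/2}$.*

*(a) If $\lambda>\rho_{k-1}$, then $N(\lambda)=O_p(\mu_n)$. If also $\tau(t)=o(t^{-\alpha})$, then $N(\lambda)=o_p(\mu_n)$.*

*(b) Suppose that the noise has power-law tails of index $\alpha$ and that $1+s<\lambda<\rho_k$. If $\alpha<2+2/k$, then $N(\lambda)\ge\mu_n/C$ w.h.p. If $\alpha=2+2/k$, then $\liminf_n\Pr\{N(\lambda)\ge l\}>0$ for every fixed $l$.*

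The lemmas are proved in Appendices B–D. Appendix E deduces Theorems 4 and 6 and Proposition 5.

## 3 Count data and missing entries

### 3.1 Counterexamples with the negative binomial variance function

Fix $c>0$ and $\alpha>2$. Let $\Pi$ be a Pareto variable of index $\alpha$ and mean one, and let $\sigma^2$ be its variance.

- If $c\le\sigma^2$, put $\xi=1+(\sqrt c/\sigma)(\Pi-1)$.
- If $c>\sigma^2$, let $p=(1+\sigma^2)/(1+c)$. Independently of $\Pi$, put $\xi=\Pi/p$ with probability $p$ and $\xi=0$ otherwise.

In both cases $\xi\ge0$, $\mathbb E\xi=1$, $\operatorname{Var}\xi=c$, and $t^\alpha\Pr\{\xi>t\}\to\ell>0$.

Take any $X$ with entries in $[C^{-1},C]$ and independent copies $\xi_{ij}$ of $\xi$. Given these, draw independently

$$Y_{ij}\sim\operatorname{Poisson}(X_{ij}\xi_{ij}).$$

Then $V_{ij}=X_{ij}+cX_{ij}^2$, as for the negative binomial, and Condition 1 holds. For fixed $\eta\in(0,1)$, Poisson tail bounds give

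$$(1-o(1))\Pr\{X_{ij}\xi>(1+\eta)t\}\le\Pr\{Y_{ij}>t\}\le\Pr\{X_{ij}\xi>(1-\eta)t\}+e^{-t/C_\eta}$$

as $t\to\infty$. Hence the noise has power-law tails, with $\ell_{ij}=\ell X_{ij}^\alpha V_{ij}^{-\alpha/2}$.

For example, let $X$ be the square all-ones matrix and let $\alpha=5/2$. The rank is one, the entries are i.i.d. counts, and the QVF is specified correctly. Nevertheless, for small $\varepsilon$, the estimate $\hat r_\varepsilon$ has order $n^{3/4}$ when $c<1/3$, and order $n^{1/2}$ when $1/3\le c<1/2$.

### 3.2 Missing entries

Consider nonnegative data with $a,b,c\ge0$, bounded means, and variances in $[C^{-1},C]$. Suppose that each entry is kept independently with a fixed probability $p\in(0,1)$, and is replaced by zero otherwise. As observed in [1], the result has a QVF with coefficients $ap$, $b$ and $(1+c-p)/p$.

The new matrix satisfies Condition 1 and inherits any tail bound $o(t^{-\alpha})$. If $p\le3/4$, its quadratic coefficient is at least $1/3$. By Theorem 4, tails that are $o(t^{-3})$ then suffice at every aspect ratio. Losing entries can therefore relax the tail condition needed to avoid false detections.

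## 4 Discussion

Under Condition 1, a correct variance function is never enough by itself to justify the MP threshold. The additional assumption can, however, be much weaker than the classical fourth moment. The first steps also occur at realistic coefficients: the two single-cell fits in [1] correspond to $c\approx0.25$ and $c\approx0.72$. When all that is known is a uniform moment bound of some order above two, Theorem 6 gives the smallest inflation of the threshold that remains asymptotically valid.

Our lower bounds concern the procedure (2), and do not apply to estimators that first remove or clip large entries. We have assumed known QVF coefficients, comparable variances and a fixed margin $\varepsilon$. For $k\ge3$, the step $c_k$ is specified by the finite-dimensional problem (3), and we do not have a closed form for it.

## Appendix A. Proof of Proposition 3

Put $q_e=w_e/s$. The constraints become $q_\nu\le Q_\nu$, where $Q_\nu=1/s$ for rows and $Q_\nu=s$ for columns. In these variables,

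$$M_{ij}^2=\frac{q_{ij}}{(1+q_i)(1+q_j)}.$$

The maximum defining $\theta_k$ is attained, by compactness.

### A.1 Finiteness, monotonicity and the first two steps

Root the tree at a vertex $o$, and write each edge as $e=(\nu,\nu')$ with $\nu'$ the child. For any real vector $f$,

$$\sum_\nu(1+q_\nu)f_\nu^2-2\sum_e\sqrt{q_e}f_\nu f_{\nu'}=f_o^2+\sum_e\left[(f_{\nu'}-\sqrt{q_e}f_\nu)^2+q_ef_{\nu'}^2\right].$$

The right side vanishes only at $f=0$. Hence $\|M\|<1$, so $\theta_k<1$.

Next, take a maximizer for $\theta_k$, where $k\ge1$. By passing to a component, we may assume that all weights are positive. Replace a leaf, attached to $\nu$ with weight $q$, by two leaves of weight $q/2$. The capacities are respected.

In the Gram matrix of $M$ on the vertex class of $\nu$, only the diagonal entry at $\nu$ changes. It increases, since $q/(1+q/2)>q/(1+q)$. This Gram matrix is nonnegative and irreducible, so the Perron–Frobenius theorem gives $\theta_{k+1}>\theta_k$.

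A tree with $l\le2$ edges is a star. If its center has capacity $Q$, its leaves have capacity $1/Q$, and

$$\|M\|^2=\frac{\sum_e q_e/(1+q_e)}{1+\sum_eq_e}.$$

By concavity we may take equal weights $q\le\min\{Q/l,1/Q\}\le l^{-1/2}$. The resulting function $lq/((1+q)(1+lq))$ increases on $[0,l^{-1/2}]$ and takes the same value at $Q/l$ and $1/Q$. The maximum is therefore $lQ/((1+Q)(l+Q))$. The choice $Q=1/s$ gives at least as much as $Q=s$, so

$$\theta_l=\frac{ls}{(1+s)(1+ls)},\qquad l=1,2.$$

This gives the formulas for $c_1$ and $c_2$.

### A.2 A recursion

In the rest of this appendix, $c\to\infty$ and $l_*=\pi\sqrt{sc}/(1+s)$.

We have $\|M\|^2<\theta$ exactly when the symmetric matrix with diagonal $1+q_\nu$ and edge entries $-\sqrt{q_e/\theta}$ is positive definite. Perform Gaussian elimination on it from the leaves toward the root. Let $q_\nu^\uparrow$ be the weight of the edge above $\nu$, with $q_o^\uparrow=0$. The pivot at $\nu$ is $1+q^\uparrow_\nu-t_\nu$, where

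$$t_\nu=\sum_{\nu'\text{ child of }\nu}q^\uparrow_{\nu'}\,\psi(t_{\nu'}-q^\uparrow_{\nu'}),\qquad \psi(t)=\frac{t+1/c}{1-t}. \tag{7}$$

The matrix is positive definite exactly when all pivots are positive. The function $\psi$ is increasing on $(-\infty,1)$.

We will use sequences of the form

$$t_0=0,\qquad t_{l+1}=Q_l\psi(t_l)+o(1/c), \tag{8}$$

where $Q_l$ alternates between $s$ and $1/s$, and the error is uniform while $t_l=O(c^{-1/2})$. In that range, $\psi(t)=t+1/c+t^2+O(c^{-3/2})$. Setting $y_l=\sqrt{cQ_l}\,t_l$ and taking two steps gives

$$y_{l+2}=y_l+\frac{\pi}{l_*}\left(1+y_l^2+o(1)\right),\qquad y_0=0,\quad y_1=o(1).$$

This is an Euler scheme for $y'=1+y^2$. Consequently, for each fixed $x\in(0,1)$ and uniformly in $l\le xl_*$,

$$y_l=\tan\frac{\pi l}{2l_*}+o(1),\qquad t_{l+2}-t_l=O(1/c). \tag{9}$$

### A.3 Lower bound on $k(c)$

Fix $x\in(0,1)$ and let $\Lambda=c/\log^2c$. For $Q\in\{s,1/s\}$ define

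$$\bar t_0(Q)=0,\qquad \bar t_{l+1}(Q)=Q\,\psi(\bar t_l(1/Q))+\frac1{c\log c}.$$

By induction, these numbers are nondecreasing in $l$ while they stay below one. By (9), for $1\le l\le xl_*$ they are $O(c^{-1/2})$ and satisfy $\bar t_l(Q)-\bar t_{l-1}(Q)\le\Delta$, where $\Delta=C/c$.

We claim that if the subtree rooted at $\nu$ has at most $\Lambda^l$ vertices, with $l\le xl_*$, then all its pivots are positive and $t_\nu\le\bar t_l(Q_\nu)$. We use induction on the size of the subtree. The claim is clear for a leaf.

Otherwise $l\ge1$. Write $\bar t=\bar t_{l-1}(1/Q_\nu)$ and consider a child attached with weight $q$. If its subtree has at most $\Lambda^{l-1}$ vertices, it contributes at most $q\psi(\bar t)$ to (7). There are at most $\Lambda$ other children. By the induction hypothesis at level $l$, each contributes at most

$$q\psi(\bar t+\Delta-q)\le q\psi(\bar t)+2\Delta^2.$$

Indeed, there is no excess when $q\ge\Delta$, and for $q<\Delta$ we use $\psi'\le2$ near zero. Summing over the children gives

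$$t_\nu\le Q_\nu\psi(\bar t)+2\Lambda\Delta^2\le\bar t_l(Q_\nu)<1$$

for large $c$, which proves the claim.

Every weighted tree with at most $\Lambda^{\lfloor xl_*\rfloor}$ vertices therefore has $\|M\|^2<\theta$. Letting $x\to1$ yields $\log k(c)\ge(1-o(1))l_*\log c$.

### A.4 Upper bound on $k(c)$

Now let $\Lambda=\lceil c\log c\rceil$. In a complete $\Lambda$-ary tree, give each edge from $\nu$ to a child the weight

$$q_e=\frac{Q_\nu}{\Lambda+1/\gamma}. \tag{10}$$

The capacities are respected because $Q_\nu^{-1}\le Q_\nu/\gamma$. Let $t_l$ be the common value of $t_\nu$ at height $l$. While the pivots are positive, we have $t_l\le2$ and

$$t_{l+1}=Q_l\,(1-O(1/\Lambda))\,\psi\big(t_l-O(1/\Lambda)\big).$$

This has the form (8). Choose $x<1$ so that $y_*=\tfrac12\sqrt s\tan(\pi x/2)\ge1$. By (9), $t_l\ge y_*/\sqrt c$ at height $l=\lfloor xl_*\rfloor$.

We have $\psi(t)\ge t+t^2$ on $[0,1)$ and $1/\Lambda=o(1/c)$. Thus $t_l\ge s/\sqrt c$ implies $t_{l+1}\ge Q_l(t_l+t_l^2/2)$, as long as the pivots remain positive. Each pair of steps after height $\lfloor xl_*\rfloor$ then gives

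$$t_{l+2}\ge t_l+t_l^2/2,\qquad\text{so that}\qquad 1/t_{l+2}\le1/t_l-1/4.$$

A nonpositive pivot must therefore occur by height $l_*+8\sqrt c/y_*+O(1)$. The corresponding tree has $\|M\|^2\ge\theta$, and allowing one more edge makes the inequality strict, by A.1.

Hence $c_k\to\infty$. Letting $x\to1$ gives $\log k(c)\le(1+o(1))l_*\log c$. ∎

## Appendix B. Proof of Lemma 7

### B.1 Preliminary estimates

Let $S_{ij}=u_i^2V_{ij}v_j^2/n$. This matrix has row sums $1$ and column sums $\gamma_n$. By Condition 1, $S_{ij}S_{i'j'}$ and $S_{ij'}S_{i'j}$ are within a constant factor of each other. Summing over $i',j'$ gives

$$(Cn)^{-1}\le S_{ij}\le C/n.$$

Define $A_{ij}=S_{ij}W_{ij}$, where

$$W_{ij}=\frac{\hat V_{ij}}{V_{ij}}=\frac{1+\kappa_{ij}Z_{ij}+cZ_{ij}^2}{1+c},\qquad \kappa_{ij}=\frac{b+2cX_{ij}}{\sqrt{V_{ij}}}.$$

The numbers $\kappa_{ij}^2=4c+(b^2-4ac)/V_{ij}$ are bounded. Hence, uniformly over heavy entries,

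$$W_{ij}=(1+o(1))\,\theta Z_{ij}^2. \tag{11}$$

The variables $W_{ij}$ are nonnegative, have mean one, and are uniformly integrable because $\alpha>2$. In particular, $\Pr\{W_{ij}\ge1/2\}\ge p_0$ for a constant $p_0>0$.

**Clusters.** Each entry is heavy with probability $O(n^{-1-\delta})$. The expected number of heavy trees with $K+1$ edges is $O(n^{1-(K+1)\delta})=o(1)$. The expected number of heavy cycles of length at most $K+1$ is also $o(1)$, and $\mathbb E|B|=O(n^{1-\delta})$. The assertions about the clusters follow from Markov's inequality.

**Existence.** A nonnegative matrix has a positive scaling to constant row sums and constant column sums, unique up to a scalar, if every nonempty zero submatrix $I\times J$ satisfies $|I|/m+|J|/n<1$. This is [1, Proposition 11], which follows from [14]. The other hypotheses there, absence of zero rows or columns and of a block decomposition, are implied by this inequality.

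Suppose that $I,J$ violate the inequality, and put $l=\min\{|I|,|J|\}$. Then $|I^c|\le|J|$, $|J^c|\le|I|/\gamma_n$, and $|I||J|\ge lm/2$. There are at most $(n+1)^{Cl}$ such pairs for each $l$. The probability that $A$ vanishes on one of them is at most

$$\sum_{l\ge1}(n+1)^{Cl}(1-p_0)^{lm/2}=o(1).$$

**Light sums.** Let $A'$ be $A$ with its heavy entries set to zero. For some deterministic $\eta=\eta_n\to0$, the following hold w.h.p.

1. Every row sum of $A'$ is within $\eta$ of $1$, and every column sum is within $\eta$ of $\gamma_n$.
2. For all $i$ and $j$, $\sum_{j'\in B}A'_{ij'}\le\eta$ and $\sum_{i'\in B}A'_{i'j}\le\eta$.
3. We have $\max_i\sum_jA'_{ij}\mathbf 1\{W_{ij}>\eta^{-1/2}\}=o(1)$.
4. For all $j,j'$, $\sum_{i\notin B}A_{ij}A_{ij'}\ge(Cn)^{-1}$.

Each sum in 1–3 has independent terms in $[0,Cn^{-2\delta}]$ and mean at most one. In 2, independence holds because $A'_{ij'}\mathbf 1\{j'\in B\}$ depends only on column $j'$, and similarly for rows. By Bernstein's inequality, each sum is within $n^{-\delta/2}$ of its mean, except with probability $2e^{-n^\delta/C}$.

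Uniform integrability controls the means in 1 and 3. The means in 2 are $O(n^{-\delta})$, since a nonzero term requires a different entry in its column, or row, to be heavy. For 4, Hoeffding's inequality shows that every pair $j,j'$ has at least $p_0^2m/2$ rows with $W_{ij},W_{ij'}\ge1/2$. Only $o(n)$ of these rows lie in $B$.

### B.2 Solving the scaling equations

We examine the equation at an extremal scaling factor, as in Sinkhorn's uniqueness argument and its quantitative version in [2]. An overlap bound like 4 is also used in [3].

Put $x_i=\hat u_i^2/u_i^2$ and $y_j=\hat v_j^2/v_j^2$. Then (2) reads

$$1/x_i=\sum_jA_{ij}y_j,\qquad \gamma_n/y_j=\sum_iA_{ij}x_i.$$

Normalize so that $\max_jy_j=y_{j_0}=1$. For $i\notin B$, property 1 gives

$$x_i\ge2-1/x_i\ge1-\eta+\sum_jA_{ij}(1-y_j).$$

Insert this in the equation for column $j_0$ and discard the nonnegative terms with $i\in B$. By 1, 2 and 4,

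$$\gamma_n\ge\sum_{i\notin B}A_{ij_0}x_i\ge\gamma_n-O(\eta)+\frac1{Cn}\sum_j(1-y_j).$$

Thus $n^{-1}\sum_j(1-y_j)=O(\eta)$. Together with 3, this shows that for every row, including those in $B$,

$$\sum_jA'_{ij}(1-y_j)\le C\eta^{1/2}+o(1)=o(1).$$

The row equation therefore becomes $x_i(1+o(1))+w_i=1+o(1)$, which is the first half of (6). In particular, $x_i\le2$ for all $i$, and $x_i=1+o(1)$ outside $B$. Properties 1 and 2 now give $\sum_iA'_{ij}x_i=\gamma+o(1)$ for every $j$. The column equation yields the second half of (6). ∎

## Appendix C. Proof of Lemma 8

We use three known inequalities.

- **Norm bound** [15, Theorem 2.9]. Consider an $m\times n$ matrix, $m\le n$, with independent centered entries bounded by $1/q$. Suppose that the variances are at most $\kappa/n$, where $\kappa\ge1$, with row sums at most $1$ and column sums at most $\gamma'\le1$. If $\gamma'^{-1/4}\le q\le n^{1/10}\kappa^{-1/9}$, then the expected norm is at most $1+\sqrt{\gamma'}+C\gamma'^{-3/2}\sqrt{\log n}/q$.
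- **Convex concentration** [16]. A convex $1$-Lipschitz function of independent variables bounded by $\chi$ deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/(C\chi^2)}$.
- **Matrix Bernstein** [17, Theorem 6.1.1]. Let $\Xi_l$ be independent centered $n_1\times n_2$ matrices of norm at most $\chi$. If $\|\sum\mathbb E\Xi_l\Xi_l^T\|$ and $\|\sum\mathbb E\Xi_l^T\Xi_l\|$ are at most $\sigma^2$, then $\mathbb E\|\sum\Xi_l\|\le\sigma\sqrt{2\log(n_1+n_2)}+\frac\chi3\log(n_1+n_2)$.

### C.1 The light matrix

We separate light and heavy entries by resampling, as in [10, 13]. At a light entry let $Z^\circ_{ij}=Z_{ij}$. At a heavy entry let $Z^\circ_{ij}$ be a fresh sample from the law of $Z_{ij}$ conditioned to be light. Then $Z^\circ$ has independent entries and is independent of $B$. Define

$$L_{ij}=\sqrt{S_{ij}}\,(Z^\circ_{ij}-\mathbb EZ^\circ_{ij}),\qquad H_{ij}=\sqrt{S_{ij}}\,Z_{ij}\mathbf 1\{(i,j)\text{ is heavy}\}.$$

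Uniformly in $i,j$, we have $|L_{ij}|\le Cn^{-\delta}$ and $\mathbb EL_{ij}^2=(1+o(1))S_{ij}$.

The tail bound gives $|\mathbb EZ_{ij}^\circ|\le Cn^{(1/2-\delta)(1-\alpha)}\le Cn^{-1/2-2\delta}$. Thus the matrix of subtracted means has Frobenius norm $O(n^{-2\delta})$. W.h.p., each row and column contains at most $K$ resampled entries, so these contribute $O(n^{-\delta})$ in operator norm. Hence w.h.p.

$$\|n^{-1/2}\widetilde{\mathcal E}-L-H\|=o(1). \tag{12}$$

Say that an event holds *overwhelmingly* if its failure probability decays faster than every power of $n$. The norm bound, applied after dividing $L$ by a factor $1+o(1)$, gives $\mathbb E\|L\|\le1+s+o(1)$. By convex concentration, overwhelmingly

$$\|L\|\le1+s+o(1). \tag{13}$$

When indexing by vertices, we identify a rectangular matrix such as $L$ or $S$ with its symmetrization $\left(\begin{smallmatrix}0&L\\L^T&0\end{smallmatrix}\right)$. The positive eigenvalues of the symmetrization are the nonzero singular values.

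**Lemma 10.** *The empirical spectral distribution of the $m\times m$ matrix $LL^T$ converges to $F_\gamma$ in probability. Fix $\lambda>1+s$. Let $B$ be any deterministic set of at most $n^{1-\delta/2}$ vertices, let $U$ be its complement, and put $G=(\lambda I-L_{UU})^{-1}$. Then, in probability,*

$$\big\|L_{BB}+L_{BU}GL_{UB}-D\big((h_\nu(\lambda))_{\nu\in B}\big)\big\|\to0.$$

*Proof.* Let $\xi$ consist of the entries $L_{\nu\nu'}$ for a fixed $\nu$, with $\nu'$ ranging over a fixed set. Let $P$ be positive semidefinite, bounded in norm, and independent of $\xi$. Convex concentration for $\|P^{1/2}\xi\|$ gives, overwhelmingly,

$$\xi^TP\xi=\sum_{\nu'}S_{\nu\nu'}P_{\nu'\nu'}+o(1). \tag{14}$$

**Diagonal of $G$.** For $\nu\in U$, let $G^{(\nu)}$ be the resolvent with $\nu$ also removed. The Schur complement formulas give

$$1/G_{\nu\nu}=\lambda-\xi^TG^{(\nu)}\xi,\qquad G_{\nu'\nu'}-G^{(\nu)}_{\nu'\nu'}=G_{\nu\nu'}^2/G_{\nu\nu}.$$

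By (13), the last expression has a bounded sum over $\nu'$. Since $S_{\nu\nu'}\le C/n$, (14) yields, overwhelmingly and uniformly in $\nu$,

$$1/G_{\nu\nu}=\lambda-\sum_{\nu'\in U}S_{\nu\nu'}G_{\nu'\nu'}+o(1).$$

By (4) and $|B|=o(n)$, the numbers $g_\nu=1/(\lambda-h_\nu)$ satisfy the same approximate equation. If $\lambda\ge5$, both $G_{\nu\nu}$ and $g_\nu$ lie in $(0,1/2]$. Subtracting the equations gives

$$\max_\nu|G_{\nu\nu}-g_\nu|\le\tfrac14\max_\nu|G_{\nu\nu}-g_\nu|+o(1).$$

Place all $n$ on one probability space. By Borel–Cantelli, almost surely (13) holds for large $n$ and

$$\max_{\nu\in U}|G_{\nu\nu}(\lambda)-g_\nu(\lambda)|\to0 \tag{15}$$

for all rational $\lambda\ge5$. The formula for the Stieltjes transform of the MP law gives

$$g_{\rm row}(z)=\int\frac{z}{z^2-t}\,dF_\gamma(t),\qquad g_{\rm col}(z)=\gamma g_{\rm row}(z)+\frac{1-\gamma}z.$$

For any sequence of vertices, the functions $G_{\nu\nu}(z)-g_\nu(z)$ are thus eventually analytic and uniformly bounded on each half-plane $\operatorname{Re}z>\lambda_0>1+s$. Vitali's theorem extends (15) to every $\lambda>1+s$. Taking $B=\emptyset$ and averaging over the rows proves the MP law.

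**The block on $B$.** Condition on $L_{UU}$, assuming that (13) holds for this block. The rows of $L_{BU}$ are independent of one another and of $G$. By (14) and (15), the diagonal entries of $\Gamma=L_{BU}GL_{UB}$ are $h_\nu+o(1)$, uniformly in $\nu$.

The off-diagonal part of $\Gamma$ is four times the average, over subsets $I\subset B$, of its $I\times(B\setminus I)$ block padded with zeros. For fixed $I$, this block is

$$L_{IU}P=\sum_{\nu\in I,\ \nu'\in U}L_{\nu\nu'}\,e_\nu P_{\nu',\cdot},\qquad P=GL_{U,B\setminus I}.$$

Given $P$, the summands are independent and centered, with norm at most $Cn^{-\delta}\|P\|$. Both variance parameters are at most $C|B|\|P\|^2/n$, because $P$ has at most $|B|$ columns and $|I|\le|B|$. Also $\mathbb E\|P\|\le C\,\mathbb E\|L_{UB}\|=O(1)$.

Matrix Bernstein therefore bounds the expected norm of the block by $O(n^{-\delta/4}\log n)$, uniformly in $I$. The same inequality gives $\mathbb E\|L_{BB}\|=O(n^{-\delta/4}\log n)$. ∎

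Lemma 10 holds for every deterministic sequence of sets. It therefore applies to the random set $B$, which is independent of $L$.

### C.2 Restoring the heavy entries

Let $D_0$ be diagonal with entries $\sqrt{1-w_\nu/d_\nu}$. Let $H_0$ have entries $\operatorname{sign}(Z_{ij})\sqrt{w_{ij}/\theta}$ at the heavy positions and zeros elsewhere.

By (11), $\sqrt{x_iy_j}H_{ij}=(1+o(1))(H_0)_{ij}$. The entries of $H_0$ are bounded, and each row and column has at most $K$ nonzero ones. Combining this with (6), (12) and (13) gives, w.h.p.,

$$\|n^{-1/2}\hat{\mathcal E}-E_0\|=o(1),\qquad E_0=D_0LD_0+H_0. \tag{16}$$

The matrices $E_0$ and $L$ agree on $U\times U$, so their difference has rank $o(n)$. The MP law for $\hat{\mathcal E}$ follows from interlacing, (16) and Lemma 10.

Now fix $\lambda'>1+s$. W.h.p., the $U\times U$ block of $\lambda'I-E_0$ is positive definite. The number of eigenvalues of $E_0$ above $\lambda'$ then equals the number of negative eigenvalues of the Schur complement

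$$\lambda'I-H_0-D_0\big(L_{BB}+L_{BU}G(\lambda')L_{UB}\big)D_0,$$

where $H_0$ and $D_0$ are restricted to $B$.

Since the clusters are trees, conjugation by a diagonal sign matrix removes the signs in $H_0$. By Lemma 10, the conjugated Schur complement is within $o_p(1)$ in operator norm of

$$\lambda'I-\bigoplus_{\text{clusters}}R_{T,w}(\lambda').$$

Apply this at $\lambda'=\lambda\pm\zeta'$, with $\zeta'>0$ so small that $\lambda-\zeta'>1+s$ and $\zeta'+\max_\nu|h_\nu(\lambda')-h_\nu(\lambda)|<\zeta/2$. Weyl's inequality and (16) give both bounds in Lemma 8. ∎

## Appendix D. Proof of Lemma 9

### D.1 Upper bound

Since $\lambda>\rho_{k-1}$, there is $\zeta>0$ with $\Phi_{k-1}(\lambda)<\lambda-2\zeta$. Call an entry *large* if $|Z_{ij}|>\chi\sqrt n$, where $\chi>0$ is a small constant.

By (6) and (11), a heavy entry that is not large has weight at most $C\chi^2$. Setting all such weights to zero changes each matrix $R_{T,w}(\lambda)$ by at most $CK\chi$ in norm. Choose $\chi$ to make this smaller than $\zeta$.

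If a cluster contains no tree of $k$ large entries, its modified matrix is a direct sum of matrices of weighted trees with at most $k-1$ edges. Such a cluster contributes nothing to $\mathcal N(\lambda-\zeta)$. Every other cluster contributes at most $K+1$.

By Lemma 8, $N(\lambda)$ is w.h.p. at most $K+1$ times the number of trees of $k$ large entries. The expectation of that number is at most $Cn^{k+1}\tau(\chi\sqrt n)^k$. Markov's inequality proves (a).

### D.2 Lower bound

Since $1+s<\lambda<\rho_k$, there are a weighted tree $(T,w^*)$ with at most $k$ edges and $\zeta>0$ such that $R_{T,w^*}(\lambda)$ has an eigenvalue above $\lambda+2\zeta$. By adding edges of weight zero and perturbing, we may assume that $T$ has exactly $k$ edges, that all $w_e^*>0$, and that all $w_\nu^*<d_\nu$.

**Entry sizes that produce $w^*$.** Define $A_e^*>0$ by requiring that $w^*$ solve

$$w_e=A_e^*\prod_{\nu\in e}(1-w_\nu/d_\nu)\qquad\text{for all }e. \tag{17}$$

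We claim that $w^*$ is the only solution among the weights allowed by Definition 2. Any such solution has $w_\nu<d_\nu$, since equality would force all weights at $\nu$ to vanish. Hence all its weights are positive. It is then an interior critical point of the strictly convex function

$$\sum_ew_e\Big(\log\frac{w_e}{A_e^*}-1\Big)+\sum_\nu\Big[(d_\nu-w_\nu)\log\Big(1-\frac{w_\nu}{d_\nu}\Big)+w_\nu\Big],$$

which proves the claim.

For $0<\chi<\min_eA_e^*$, call a cluster *good* if it is a copy of $T$ in which the entry $(i,j)$ representing each edge $e$ satisfies

$$|\theta S_{ij}Z_{ij}^2-A_e^*|\le\chi. \tag{18}$$

By (6) and (11), the weights of every good cluster solve (17) up to an error $\chi+o(1)$. By compactness and uniqueness, they are as close to $w^*$ as we wish when $\chi$ is small and $n$ is large. Fix $\chi$ so that every good cluster contributes to $\mathcal N(\lambda+\zeta)$. By Lemma 8, $N(\lambda)$ is w.h.p. at least the number of good clusters.

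**Counting good clusters.** Split the rows into nearly equal groups, one for each row vertex of $T$, and do the same for the columns. A *placement* $\phi$ chooses one vertex from each group. The number of placements has order $n^{k+1}$.

Condition (18) confines $|Z_{ij}|$ to an interval whose endpoints have order $\sqrt n$ and a fixed ratio different from one. Under power-law tails, the probability $p_\phi$ that (18) holds on all edges of $\phi$ therefore has order $n^{-k\alpha/2}$, uniformly in $\phi$. Thus $\bar\mu_n=\sum_\phi p_\phi$ has order $\mu_n$.

Let $N'$ count the placements that satisfy (18) and have no other heavy entry in their rows and columns. These are distinct good clusters.

Fix $l\ge1$. Two distinct placements that share a vertex cannot both be counted. Any $l$ disjoint placements are all counted with probability $(1-O(n^{-\delta}))\prod p_\phi$. The $l$-tuples that are not disjoint form an $O(1/n)$ fraction of all $l$-tuples. Hence

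$$\mathbb E\big[N'(N'-1)\cdots(N'-l+1)\big]=(1+o(1))\,\bar\mu_n^{\,l}. \tag{19}$$

If $\alpha<2+2/k$, then $\bar\mu_n\to\infty$, and Chebyshev's inequality gives $N'/\bar\mu_n\to1$ in probability. If $\alpha=2+2/k$, every subsequence has a further subsequence along which $\bar\mu_n$ tends to a positive finite limit. By (19), $N'$ converges along it to a Poisson variable with positive mean. This proves (b). ∎

## Appendix E. Proofs of Theorem 4, Proposition 5 and Theorem 6

### E.1 Theorem 4

Existence of the scaling and the MP law follow from Lemmas 7 and 8. For $k=k(c)$, (5) gives $\rho_{k-1}=1+s<\rho_k$. Since $\hat Y-\hat{\mathcal E}$ has rank $r$, interlacing gives

$$|\hat r_\varepsilon-N(\lambda_n)|\le r,\qquad \lambda_n=\sqrt{(1+\sqrt{\gamma_n})^2+\varepsilon}\to\sqrt{\beta_++\varepsilon}. \tag{20}$$

For (a), apply Lemma 9(a) with $\alpha=2+2/k$. For every $\lambda>1+s$ it gives $N(\lambda)=o_p(1)$, so $N(\lambda)=0$ w.h.p. The MP law supplies the matching lower bound on the largest eigenvalue. The assertion about the rank follows from (20).

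For (b), take $\varepsilon_0=\rho_k^2-\beta_+$. For large $n$, the number $\lambda_n$ lies between two fixed points of $(1+s,\rho_k)$. Apply Lemma 9(a) at the lower point and Lemma 9(b) at the upper point, and then use (20). In the critical case, take $l=2\sup_nr+1$. ∎

### E.2 Proposition 5

Repeat the count in D.2 with $T$ a single edge, $\chi=1$ and $A_e^*=1+\theta(\lambda+4)^2$. W.h.p., it gives at least $n^{2-\alpha/2}/C$ single-edge clusters with $|H_{ij}|\ge\lambda+4$. Each contributes the singular value $|H_{ij}|$ to $H$. By (12) and (13), $\|n^{-1/2}\widetilde{\mathcal E}-H\|\le3$ w.h.p. Weyl's inequality completes the proof. ∎

### E.3 Theorem 6

For (a), Lemma 9(a) with $k+1$ in place of $k$ shows that $N(\lambda)=0$ w.h.p. for every $\lambda>\rho_k$. The matching lower bound follows from Lemma 9(b) if $\rho_k>1+s$, and from the MP law otherwise.

For (b), let $\rho_\infty=(1+s)/\sqrt\theta$. We have $\sqrt\theta\,h_\nu(\rho_\infty)\le h_\nu(1+s)$. Hence $\sqrt\theta\,(\rho_\infty I-R_{T,w}(\rho_\infty))$ has edge entries $-\sqrt{w_{ij}}$, and diagonal entries at least $s+w_i$ on rows and $(s+w_j)/s$ on columns. It is positive definite, because $\|M\|<1$.

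By compactness and continuity, $\rho_k<\rho_\infty$ for every $k$. Given $\alpha>2$, choose $k$ with $\alpha>2+2/(k+1)$. Lemma 9(a) with $k+1$, applied at a point of $(\rho_k,\rho_\infty)$, proves the stated bound.

Finally, the diagonal of $R$ is nonnegative, so $\rho_k\ge\theta^{-1/2}\|(\sqrt{w_{ij}})\|$ for every weighted tree with at most $k$ edges. Take the complete $\Lambda$-ary tree of depth $l$ with the weights (10). On vectors that are constant on each level, the symmetrization of $(\sqrt{w_{ij}})$ acts, in an orthonormal basis, as the adjacency matrix of a path. Its edge weights alternate between $1$ and $s$, each multiplied by $\sqrt{\Lambda/(\Lambda+1/\gamma)}$.

The Rayleigh quotient of the constant vector on this path tends to $1+s$ as $\Lambda,l\to\infty$. Thus $\rho_k\to\rho_\infty$. By part (a) and the examples of Section 3.1, the factor $\sqrt{1+1/c}$ cannot be decreased. ∎

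## References

Statement numbers in [1] and [15] refer to the arXiv versions.

[1] B. Landa, T. T. C. K. Zhang and Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4, 2022. arXiv:2103.13840.

[2] B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393.

[3] D. Duan, H. Lyu and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

[4] B. Landa and Y. Kluger. The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

[5] B. Landa, F. Strino, F. Parisi, R. Li and Y. Kluger. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

[6] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 1988.

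[7] Z. D. Bai, J. W. Silverstein and Y. Q. Yin. A note on the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* 26, 1988.

[8] A. Auffinger, G. Ben Arous and S. Péché. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 45, 2009.

[9] S. Diaconu. More limiting distributions for eigenvalues of Wigner matrices. *Ann. Probab.* 51, 2023.

[10] Y. Han. Deformed Fréchet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.

[11] J. Heiny and T. Mikosch. Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices. *Stochastic Process. Appl.* 128, 2018.

[12] Y. Li, Z. Lin, Y. Liu, J. Xie and H. Zhao. Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

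[13] A. Aggarwal. Bulk universality for generalized Wigner matrices with few moments. *Probab. Theory Related Fields* 173, 2019.

[14] R. A. Brualdi. The DAD theorem for arbitrary row sums. *Proc. Amer. Math. Soc.* 45, 1974.

[15] I. Dumitriu and Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. *Bernoulli* 30, 2024. arXiv:2209.12271.

[16] M. Talagrand. A new look at independence. *Ann. Probab.* 24, 1996.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
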